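# RISK ANALYSIS OF HIGH FREQUENCY MINIMUM VARIANCE PORTFOLIOS UNDER STRONG FACTORS AND FINITE-MEMORY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the realized variance of the global minimum variance portfolio built from the shrinkage time variation adjusted realized covariance (TVARCV) estimator. Yu, Rubio and McKay gave a deterministic equivalent of this risk for returns that are i.i.d. up to a scalar and have a covariance matrix of bounded norm. Their formula can fail under a market factor or under serial dependence. We derive an equivalent that covers both. It requires that the normalized returns have finite memory and that their linear combinations obey a fifth moment bound. The dependence across assets is otherwise arbitrary, the distribution may change at every sample, and the number of assets is unrestricted. With $N$ samples, the error is of order $N^{-1/2}$ on an explicit risk scale, uniformly over any fixed compact range of positive effective shrinkage levels. Under further memory and moment conditions on the raw returns, we also give an observable risk estimator with the same accuracy. Neither rate can be improved under these assumptions.

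## 1. INTRODUCTION

The global minimum variance portfolio (GMVP) depends on the returns only through their covariance matrix. With intraday data this matrix can be estimated from a short history, but the number of samples $N$ is then often comparable to the number of assets $M$, and volatility changes within the day. The TVARCV estimator of Zheng and Li [1] removes a scalar volatility by dividing each return by its norm. Yu, Rubio and McKay [2], building on [3], combined it with linear shrinkage. They stated a deterministic equivalent and a consistent estimator of the resulting portfolio risk.

Their model leaves out three features of intraday returns. A market factor produces an eigenvalue of order $M$. Correlations move during the day. Microstructure noise makes neighboring returns dependent. The first feature is already known to disturb the normalization of [1]; see [4].

Later work has refined the analysis of shrinkage portfolios [5, 6] and the underlying random matrix results. Uniform errors of order $N^{-1/2}$ are known for independent entries with four moments and a bounded covariance matrix [7]. There are also dimension-free bounds [8], local laws with dependent coordinates [9], and results of Louart, reviewed in [7], for unequal covariance matrices. All of these use independent samples whose quadratic forms concentrate, possibly after an independent radius is removed. For dependent samples, there are results under special structure, such as linear processes [10] or rotationally invariant designs [11].

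Two earlier works are closest to our method. El Karoui and Kösters [12] showed that, for independent samples, moments of linear forms suffice for the *concentration* of resolvent entries. They still used quadratic forms to identify the limit. Niu, Liao, Ling and Mahoney [13] obtained a fixed point equation with sample-dependent weights for the mean of one resolvent under i.i.d. row sampling, when the sample size exceeds the effective dimension by a logarithmic factor. Our first equation reduces to theirs for i.i.d. samples and blocks of length one.

We characterize the realized risk without assuming independent samples, concentration of quadratic forms, stationarity or a bounded spectrum. Instead, we assume finite memory and a fifth moment bound on linear forms of the normalized returns. The scalar equation of [2] is replaced by two matrix equations, which involve only the laws of short blocks of returns. For effective shrinkage levels in a fixed compact subset of $(0,\infty)$, the error has the optimal order $N^{-1/2}$. To our knowledge, no deterministic equivalent of the risk was known in this generality, even without a rate. Under an additional assumption on the raw returns, we also estimate the risk and select the shrinkage level at the same rate.

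## 2. MODEL AND PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector, and $\preceq$ for the semidefinite order.

Let $y_1,\dots,y_N\in\mathbb R^M$ be the observed returns. Their directions are $s_k=y_k/\|y_k\|$, with $s_k=0$ if $y_k=0$. The TVARCV estimator is $\alpha S$, where $S=\sum_k s_ks_k^T$ and $\alpha=N^{-1}\sum_k\|y_k\|^2$. The shrinkage estimator of [2] is
$$(1-\rho)\alpha S+\rho I=(1-\rho)\alpha\,(S+tI),\qquad t=\frac{\rho}{(1-\rho)\alpha}.\tag{1}$$
We call $t$ the effective shrinkage level.

Let $\Sigma\succ0$ be the deterministic matrix by which risk is measured, typically the integrated covariance. With $Q=(S+tI)^{-1}$, the portfolio and its realized variance are
$$\hat v(t)=\frac{Q\mathbf 1}{\mathbf 1^TQ\mathbf 1},\qquad R(t)=\frac{\mathbf 1^TQ\Sigma Q\mathbf 1}{(\mathbf 1^TQ\mathbf 1)^2}.\tag{2}$$
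The minimum variance (MV) bound is $\sigma_{\min}^2=1/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$.

The function $R(\cdot)$ is unchanged when each $y_k$ is multiplied by a positive scalar, however these scalars depend on the data. An approximation that is uniform in $t$ therefore covers arbitrary scalar volatility and data-driven choices of $\rho$, whenever $t$ falls in the range considered.

## 3. EXISTING FORMULAS AND DEPENDENCE EFFECT TESTS

In [2], $y_k=w_k^{1/2}u_k$ with $\sum_kw_k=1$, and the vectors $u_k=\Sigma^{1/2}z_k$ are i.i.d. Moreover, $\operatorname{tr}\Sigma=M$, the norm $\|\Sigma\|$ is bounded, and $M/N$ stays away from $0$ and $\infty$. With $\alpha$ replaced by its mean $M/N$, the equivalent in [2, Theorem 1] reads
$$R_0(t)=\frac1{1-\xi}\,\frac{\mathbf 1^TC_0^{-1}\Sigma C_0^{-1}\mathbf 1}{(\mathbf 1^TC_0^{-1}\mathbf 1)^2},\qquad C_0=\nu\Sigma+tI,\tag{3}$$
where $\nu>0$ and $\xi$ are given by
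$$\nu+\frac1M\operatorname{tr}(\nu\Sigma C_0^{-1})=\frac NM,\qquad \xi=\frac1N\operatorname{tr}\big[(\nu\Sigma C_0^{-1})^2\big].\tag{4}$$
The estimator obtained from [2, Theorem 2] is
$$\hat R_0(t)=\frac{\alpha\,\hat v^TS\hat v}{(1-\zeta)^2},\qquad \zeta=\frac1N\operatorname{tr}(SQ).\tag{5}$$
Two tests show that these formulas do not extend beyond their assumptions. In both, the returns are Gaussian, $w_k=1/N$, and $M/N\to\gamma\in(0,\infty)$.

First take $\Sigma=(I+\mathbf 1\mathbf 1^T)/2$, so that $R\ge\sigma^2_{\min}>1/2$. Let $f$ be standard normal. Since $\hat v$ minimizes $v^T(S+tI)v$ among portfolios,
$$\alpha\,\hat v^TS\hat v\le\frac{\alpha\,\mathbf 1^T(S+tI)\mathbf 1}{M^2}\longrightarrow\mathbb E\frac{f^2}{1+f^2}=0.344\ldots$$
in probability. Also $\zeta\le1/(1+t)$, because $s_k^TQs_k\le1/(1+t)$. For $t\ge10$, it follows that $\hat R_0(t)<0.42$ with probability tending to one. The reported risk is thus below the MV bound. Section 5.3 shows that (3) also fails here.

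Next take $\Sigma=I$ and $\gamma<1/2$, and let each direction occur twice in succession. The portfolio is then the one built from $N/2$ independent samples at level $t/2$. Applying (3) to those samples, the limit of $R/\sigma_{\min}^2$ tends to $1/(1-2\gamma)$ as $t\downarrow0$. Applied to all $N$ samples, (3) predicts $1/(1-\gamma)$. Hence the marginal laws of the returns do not determine the risk.

## 4. DETERMINISTIC EQUIVALENCE AND CONSISTENT ESTIMATION FOR DEPENDENT RETURNS

### 4.1. Block fixed point equations

Fix a memory length $m\ge0$ and a block length $1\le\ell\le\lceil\sqrt N\rceil$. Cut $\{1,\dots,N\}$ into consecutive intervals of length $\ell$, the last possibly shorter. Let $I_j$ be the $j$th interval without its first $m$ indices, and put $A_j=\sum_{k\in I_j}s_ks_k^T$. For $X\succ0$ and symmetric $\Gamma$, define
$$\Phi(X)=tI+\sum_j\mathbb E\big[A_j-A_j(X+A_j)^{-1}A_j\big],\tag{6}$$
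$$\mathcal L_X(\Gamma)=\sum_j\mathbb E\big[A_j(X+A_j)^{-1}\Gamma(X+A_j)^{-1}A_j\big].\tag{7}$$
The bracket in (6) is the parallel sum [14] of $A_j$ and $X$, and $\mathcal L_X$ is the derivative of $\Phi$ at $X$. Both maps preserve the semidefinite order.

**Lemma 1.** *For each $t>0$, the equations*
$$C=\Phi(C),\qquad \Omega=\Sigma+\mathcal L_C(\Omega)\tag{8}$$
*have a unique solution with $C\succ0$ and $\Omega$ symmetric.*

The results of this section are proved in Section 6. Our deterministic equivalent is
$$\bar R(t)=\frac{\mathbf 1^TC^{-1}\Omega C^{-1}\mathbf 1}{(\mathbf 1^TC^{-1}\mathbf 1)^2}.\tag{9}$$
For $m=0$ and $\ell=1$, the equations become
$$C=tI+\sum_k\mathbb E\frac{s_ks_k^T}{1+s_k^TC^{-1}s_k},\qquad
\Omega=\Sigma+\sum_k\mathbb E\frac{(s_k^TC^{-1}\Omega C^{-1}s_k)\,s_ks_k^T}{(1+s_k^TC^{-1}s_k)^2}.\tag{10}$$

### 4.2. Deterministic equivalence of the realized variance

Let $H=I+\mathbb ES$. We assume:

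**(A1)** There are independent random elements $\varepsilon_{1-m},\dots,\varepsilon_N$ such that each $s_k$ is a measurable function of $\varepsilon_{k-m},\dots,\varepsilon_k$. The function may depend on $k$.

**(A2)** For all $k$ and all $a\in\mathbb R^M$, $\ \|a^Ts_k\|_5\le L\,(a^THa/N)^{1/2}$.

A random covariance path that is independent of the $\varepsilon_i$ can be handled by imposing these assumptions conditionally on the path.

Fix $0<t_0\le1\le t_1<\infty$. In this section and in Section 6, $c$ denotes constants that depend only on $L,m,t_0,t_1$. Let $\lambda$ and $\chi$ be the largest eigenvalue and the condition number of $H^{-1/2}\Sigma H^{-1/2}$. Define
$$\sigma_*^2=\frac{\lambda}{\mathbf 1^TH^{-1}\mathbf 1},\qquad \delta=\frac1{\sqrt N}+\frac m\ell.\tag{11}$$
Since $(\lambda/\chi)H\preceq\Sigma\preceq\lambda H$, we have $\sigma_{\min}^2\le\sigma_*^2\le\chi\sigma_{\min}^2$. Section 5.1 gives factor models in which $L$ and $\chi$ stay bounded although $\|\Sigma\|$ has order $M$.

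The main technical step is the following lemma.

**Lemma 2.** *Under (A1) and (A2), if $\delta\le1/c$, then $H/c\preceq C\preceq cH$ and $0\preceq\Omega\preceq c\lambda H$ for $t\in[t_0,t_1]$. Moreover,*
$$\Big\|\sup_{t\in[t_0,t_1]}\big|\mathbf 1^T(Q-C^{-1})\mathbf 1\big|\Big\|_2\le c\,\delta\,\mathbf 1^TH^{-1}\mathbf 1,$$
$$\Big\|\sup_{t\in[t_0,t_1]}\big|\mathbf 1^T(Q\Sigma Q-C^{-1}\Omega C^{-1})\mathbf 1\big|\Big\|_2\le c\,\delta\lambda\,\mathbf 1^TH^{-1}\mathbf 1.$$

**Theorem 1.** *(Deterministic Equivalence under Finite Memory) Under (A1) and (A2), for all $M$, $N$, $\Sigma\succ0$ and $0<\epsilon\le1$,*
$$\mathbb P\Big(\sup_{t\in[t_0,t_1]}|R(t)-\bar R(t)|>\epsilon\,\sigma_*^2\Big)\le\frac{c\,\delta^2}{\epsilon^2}.\tag{12}$$
*In particular, the bound is $c/(N\epsilon^2)$ for $\ell=\lceil\sqrt N\rceil$. If $m=0$, the same holds for $\ell=1$.*

When $\chi$ is bounded, these choices give a relative error of order $N^{-1/2}$. The equivalent depends on the unknown laws of the blocks, so choosing $t$ requires an observable criterion.

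### 4.3. A consistent estimator for minimizing the realized variance

Directions alone do not identify a covariance matrix without distributional assumptions. We therefore use the raw returns as well, and assume:

**(A3)** Each $y_k$ is a centered function of $\varepsilon_{k-m},\dots,\varepsilon_k$. The matrix $\Sigma$ is the covariance of the total return $\sum_ky_k$. For all $k$ and $a$, $\ \|a^Ty_k\|_4\le L\,(a^T\Sigma a/N)^{1/2}$.

For uncorrelated returns, $\Sigma$ is the integrated covariance. The moment bound allows microstructure noise of the same order as a single price increment.

Let $Q_{(k)}=\big(tI+\sum_{i:|i-k|>2m}s_is_i^T\big)^{-1}$, and define
$$\hat R(t)=\frac{1}{(\mathbf 1^TQ\mathbf 1)^2}\sum_k\ \sum_{l:|l-k|\le m}(y_k^TQ_{(k)}\mathbf 1)(y_l^TQ_{(k)}\mathbf 1).\tag{13}$$
This combines $h$-block cross-validation [15] with the autocovariance correction of [16]. For $m=0$ it is the leave-one-out formula $\sum_k(y_k^T\hat v)^2/(1-s_k^TQs_k)^2$, whose analogue in ridge regression is studied in [17]. Unlike (5), it corrects each sample by its own leverage and evaluates the portfolio on unnormalized returns.

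**Theorem 2.** *(Uniformly Consistent Risk Estimator) Under (A1)–(A3), for $0<\epsilon\le1$, with probability at least $1-c/(N\epsilon^2)$,*
$$\sup_{t\in[t_0,t_1]}|\hat R(t)-R(t)|\le\epsilon\,\sigma_*^2.\tag{14}$$
*On this event, every minimizer $\hat t$ of $\hat R$ over $[t_0,t_1]$ satisfies*
$$R(\hat t)\le(1+2\epsilon\chi)\min_{t\in[t_0,t_1]}R(t).$$

## 5. ANALYTICAL EXAMPLES

In this section, constants may depend on the bounds assumed in each example.

### 5.1. Strong factors, moving correlations and noise

Suppose that $M\le cN$, $\operatorname{tr}\Sigma\le cM$ and $\Sigma\succeq I/c$. Let $y_k=w_k^{1/2}u_k$, where the $w_k>0$ are arbitrary and $u_k$ is a centered function of $\varepsilon_{k-m},\dots,\varepsilon_k$. Assume that, for all $k$ and $a$,
$$\Sigma/c\preceq\operatorname{Cov}(u_k)\preceq c\Sigma,\qquad \|a^Tu_k\|_{10}\le c\|a^Tu_k\|_2,\qquad \mathbb E\big(M/\|u_k\|^2\big)^5\le c.$$
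Hölder's inequality gives
$$\|a^Ts_k\|_5^2\le \frac{c\,a^T\Sigma a}{M},\qquad \mathbb E(a^Ts_k)^2\ge\frac{(\mathbb E|a^Tu_k|)^2}{\mathbb E\|u_k\|^2}\ge\frac{a^T\Sigma a}{cM}.$$
Thus $H$ lies between two constant multiples of $(N/M)\Sigma$. So (A1) and (A2) hold, and $\chi$ is bounded. If the $w_k\le c/N$ are deterministic and $\Sigma=\operatorname{Cov}(\sum_ky_k)$, then (A3) holds too.

For Gaussian $u_k$ and $M\ge11$, both moment conditions are automatic, since $\|u_k\|^2$ stochastically dominates a constant multiple of a chi-square variable with $M$ degrees of freedom. One example with $m=1$ is
$$u_k=\Sigma_k^{1/2}z_k+e_k-e_{k-1}.$$
Here the $z_k$ are standard Gaussian, the $e_k$ are centered Gaussian noises with $\operatorname{Cov}(e_k)\preceq c\Sigma$, and all are independent. The matrices $\Sigma_k$ need only satisfy $\Sigma/c\preceq\Sigma_k\preceq c\Sigma$.

### 5.2. Recovery of the earlier formula

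Consider the model of [2] with deterministic $w_k$. That paper does not specify moment conditions. We take the entries of $z_k$ to be independent and standardized, with bounded fifth moments.

Write $\|u_k\|^2=z_k^T\Sigma z_k$. Its diagonal part is a sum of independent nonnegative variables with bounded second moments and total mean $M$. It is therefore below $3M/4$ with probability at most $e^{-M/c}$. Two applications of inequality (16) below show that the off-diagonal part has $L^5$ norm $O(\sqrt M)$. Hence $\mathbb P(\|u_k\|^2<M/2)=O(M^{-5/2})$, and $\|a^Ts_k\|_5\le c\|a\|/\sqrt N$. This gives (A2), $I\preceq H\preceq cI$ and $\sigma_*^2=O(1/M)$.

Put $Z_1=u_k^T(I+C^{-1})u_k$ and $Z_2=u_k^TC^{-1}\Omega C^{-1}u_k$. The expectations in (10) are $\mathbb E[u_ku_k^T/Z_1]$ and $\mathbb E[u_ku_k^TZ_2/Z_1^2]$. We have
$$\|Z_i-\mathbb EZ_i\|_2=O(\sqrt M),\qquad \mathbb EZ_1\ge M,\qquad Z_2\le cZ_1,\qquad \frac{(a^Tu_k)^2}{Z_1}\le(a^Ts_k)^2.$$
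By Cauchy–Schwarz, replacing $Z_1,Z_2$ by their means changes each expectation by $O(N^{-3/2})$ in norm. Therefore
$$C=tI+\nu_1\Sigma+O(N^{-1/2}),\qquad \Omega=\omega\Sigma+O(N^{-1/2}),$$
where $\nu_1=N/\mathbb EZ_1$ and $\omega=1+\nu_1^2\operatorname{tr}(\Sigma C^{-1}\Omega C^{-1})/N$.

It follows that $\nu_1$ solves the first equation of (4) up to $O(N^{-1/2})$. The left side of that equation has derivative at least one in $\nu$, so $\nu_1=\nu+O(N^{-1/2})$. Then $\omega=1+\xi\omega+O(N^{-1/2})$, and (4) gives $\xi\le1-\nu M/N\le1/(1+t)$. Theorem 1 now yields
$$\sup_{t\in[t_0,t_1]}M\,|R(t)-R_0(t)|=O_{\mathbb P}(N^{-1/2}).$$
Finally, $\alpha=M/N+O_{\mathbb P}(N^{-1/2})$, and $MR_0$ has a bounded derivative on $[t_0,t_1]$. We thus recover [2, Theorem 1] with a rate, uniformly for $\rho$ in compact subsets of $(0,1)$.

### 5.3. The equicorrelated market

Return to the first test of Section 3, which satisfies the conditions of Section 5.1. Let $\Pi=I-\mathbf 1\mathbf 1^T/M$. By symmetry and uniqueness, the solution of (10) has the form
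$$C=c_1(I-\Pi)+c_2\Pi,\qquad \Omega=\omega_1(I-\Pi)+\omega_2\Pi,$$
and $\bar R=\omega_1/M$. By Lemma 2, $c_1$ has order $N$, $\omega_1=O(N)$, and $c_2,\omega_2$ are bounded. The direction $\mathbf 1$ therefore contributes $O(1/N)$ to the two quadratic forms in (10). Also, $\|\Pi s_k\|^2\to1/(1+f^2)$ in law.

Let $\mu>0$ be the unique solution of
$$1=\frac t\mu+\frac{\mathbb E\psi}{\gamma},\qquad \psi=\frac1{1+\mu(1+f^2)}.$$
Taking traces of (10) against $\Pi$ gives $c_2\to\mu$ and $\omega_2\to\gamma/(2\gamma-2\mathbb E\psi^2)$. Taking the trace of the second equation against $I-\Pi$, and using Theorem 1, gives
$$\frac{R(t)}{\sigma_{\min}^2}\longrightarrow1+\frac{\mathbb E[f^2\psi^2]}{\gamma-\mathbb E\psi^2}\quad\text{in probability.}\tag{15}$$

The limit predicted by (3) is obtained by replacing $f^2$ with $1$ throughout. As $t\to\infty$, the ratio of the true excess risk to the predicted one tends to $4\,\mathbb E[f^2/(1+f^2)^2]<1$. The two limits therefore differ for all large $t$. At $\gamma=1/2$ and $t=1$, the excess risk in (15) is about $6\%$, whereas (3) gives about $11\%$.

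### 5.4. Optimality of the rates

For Theorem 1, take $M=2$, $\Sigma=\operatorname{diag}(1,2)$ and $t=1$. Let the $s_k$ be independent and uniform on the two coordinate vectors. Then (A2) holds with $L=\sqrt2$, and $\sigma_*^2=1$. If $n_2$ counts the occurrences of the second vector, then $\hat v_1=(n_2+1)/(N+2)$. Hence $\sqrt N(R-3/4)$ converges in law to $\mathcal N(0,1/4)$, and no deterministic approximation has error $o_{\mathbb P}(N^{-1/2})$.

For Theorem 2, we use the standard two-point argument. Take $M=N$ and independent $y_k\sim\mathcal N(0,\Sigma/N)$, with $\Sigma=I$ or $\Sigma=I+N^{-1/2}\mathbf 1\mathbf 1^T/M$. Both models satisfy the conditions of Section 5.1, with $\sigma_*^2$ of order $1/M$. Their Kullback–Leibler divergence is at most $1/4$, so their total variation distance is below $0.36$. The two risks of any portfolio differ by exactly $N^{-1/2}/M$. Under one of the models, any risk estimator therefore errs by at least half this amount with probability above $0.3$.

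## 6. PROOFS

### 6.1. Proof of Lemma 1

With $G=X^{-1/2}A_jX^{-1/2}$, the bracket in (6) equals $X^{1/2}G(I+G)^{-1}X^{1/2}$. Thus $tI\preceq\Phi(X)\preceq tI+\mathbb ES$, and the iterates of $\Phi$ from $tI$ increase to a fixed point.

The same representation gives $\Phi(rX)\preceq r\Phi(X)-(r-1)tI$ for $r>1$. Let $C_1,C_2$ be fixed points, and let $r$ be the least number with $C_1\preceq rC_2$. If $r>1$, then $C_1\preceq rC_2-(r-1)tI$, which contradicts minimality. So $C_1\preceq C_2$, and by symmetry $C_1=C_2$.

Finally, $G^2(I+G)^{-2}\preceq G(I+G)^{-1}$ gives
$$\mathcal L_C(C)\preceq C-tI\preceq(1-t/\|C\|)C.$$
As $\mathcal L_C$ preserves order, its powers decay geometrically. Hence $\Omega=\sum_{n\ge0}\mathcal L_C^n(\Sigma)\succeq\Sigma$ is the unique solution. ∎

### 6.2. Normalization and a resolvent bound

We use three standard inequalities.

* For martingale differences $d_i$ and $p\ge2$, Burkholder's inequality [18] and Minkowski's inequality give
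$$\Big\|\sum_id_i\Big\|_p\le c_p\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}.\tag{16}$$
* Let $x_k$ be independent bounded vectors, let $\sigma_k$ be independent random signs, and let $\phi$ be $\kappa$-Lipschitz with $\phi(0)=0$. Over any bounded set of vectors $a$, symmetrization and contraction [19] give
$$\mathbb E\sup_a\Big|\sum_k\big(\phi(a^Tx_k)-\mathbb E\phi(a^Tx_k)\big)\Big|\le4\kappa\,\mathbb E\sup_a\Big|\sum_k\sigma_ka^Tx_k\Big|.$$
* A function of $n$ independent variables that changes by at most $d$ with each variable exceeds its mean by $u$ with probability at most $\exp(-2u^2/(nd^2))$ [20].

We write $\lesssim$ for an inequality up to a constant $c$. We may assume that $\delta$ is below a small constant, and hence that $N$ is large, since (12) is otherwise trivial. Put
$$x_k=H^{-1/2}s_k,\qquad D=tH^{-1},\qquad S_J=\sum_{k\in J}x_kx_k^T.$$
Equations (8) are preserved by this congruence, with $D$ in place of $tI$. From now on, $A_j,\Phi,\mathcal L,C$ and $Q$ refer to the new coordinates. We have $H^{-1}+\sum_k\mathbb Ex_kx_k^T=I$, and
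$$\|x_k\|\le1,\qquad x_k^TD^{-1}x_k\le\frac1t,\qquad \|a^Tx_k\|_5\le\frac{L\|a\|}{\sqrt N},\qquad \frac{t_0}{N+1}I\preceq D\preceq t_1I.$$
Call a deterministic set $J\subset\{1,\dots,N\}$ *admissible* if it omits $O(\delta N)$ indices.

The next lemma adapts the truncation approach to smallest eigenvalues; see [21].

**Lemma 3.** *If $J$ is admissible, then $\mathbb P\big(\|(D+S_J)^{-1}\|>c\big)\le e^{-N/c}$.*

*Proof.* Since $\mathbb Ex_kx_k^T\preceq L^2I/N$ and $\delta$ is small, $D+\mathbb ES_J\succeq t_0I/2$. For $\tau\ge1$, consider the vectors $a$ with $a^T(\tau D+\mathbb ES_J)a=1$. They satisfy $\|a\|^2\le2/t_0$.

Let $\phi(u)=\min(u^2,h^2/N)$ with $h=4L^2/t_0$. Since $u^2-\phi(u)\le Nu^4/h^2$,
$$\sum_{k\in J}\mathbb E\big[(a^Tx_k)^2-\phi(a^Tx_k)\big]\le L^4\|a\|^4/h^2\le1/4.$$

Let $F$ be the supremum over these $a$ of $\big|\sum_{k\in J}(\phi(a^Tx_k)-\mathbb E\phi(a^Tx_k))\big|$. Within each residue class modulo $m+1$, the $x_k$ are independent. Since $a^TDa\le1/\tau$, the expected supremum of the signed sum over one class is at most $(N/(\tau t))^{1/2}$. As $\phi$ is $2h/\sqrt N$-Lipschitz,
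$$\mathbb EF\le8(m+1)h/\sqrt{\tau t}\le1/4$$
for a large constant $\tau$.

Each $\varepsilon_i$ changes $F$ by at most $(m+1)h^2/N$. So $F\le1/2$ outside an event of probability $e^{-N/c}$. When $F\le1/2$,
$$\tau(D+S_J)\succeq\tau D+S_J\succeq\tfrac14(\tau D+\mathbb ES_J)\succeq t_0I/8.\qquad∎$$

All expressions in the $x_k$ below are bounded by fixed powers of $N$. By Lemma 3, a factor $\|(D+S_J)^{-1}\|$ in a moment bound can thus be replaced by a constant, at an exponentially small cost. We do so without further comment.

### 6.3. Influence of individual samples

Let $G_J=(X+S_J)^{-1}$ in either of two cases:

* $X=D$ and $J$ is admissible;
* $X\succeq D$ is deterministic, $\|X^{-1}\|\lesssim1$, and $J$ is any deterministic index set.

A *chain* of length $r\in\{0,1,2\}$ is a vector $g_J=G_JB_1G_J\cdots B_rG_Ja$, where $a$ and the symmetric matrices $B_i$ are deterministic with bounded norms.

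Deleting $x_k$ does not make a chain independent of $x_k$, and deleting its neighbors creates the same problem for them. We resolve this with a discrete form of Widman's hole-filling argument [22].

**Lemma 4.** *For every chain, every $k$, every deterministic unit vector $b$, and every deterministic set $V$ with $|V|=O(\delta N)$:*

*(a)* $\|x_k^Tg_J\|_5\lesssim N^{-1/2}$;

*(b)* $\|g_J-g_{J\setminus V}\|_5\lesssim|V|N^{-1/2}$;

*(c)* $\|b^T(g_J-g_{J\setminus V})\|_{5/2}\lesssim|V|/N$;

*(d)* $\|b^T(g_J-\mathbb Eg_J)\|_{5/2}\lesssim N^{-1/2}$.

*Proof.* Write $G^\circ=G_{J\setminus V}$. Replacing the resolvents one at a time gives
$$g_J-g_{J\setminus V}=-\sum_{q=0}^r\sum_{i\in V\cap J}\big(G^\circ B_1\cdots B_qG^\circ x_i\big)\big(x_i^TG_JB_{q+1}\cdots B_rG_Ja\big).\tag{17}$$
So (a) for lengths up to $r$ implies (b) and (c) for length $r$. We prove (a) by induction on $r$.

Write $g_J=G_Ju_J$, where $u_J$ is either $a$ or $B_1$ times a shorter chain. Put $J'=J\cup\{k\}$ and $p=G_{J'}u_J$. The Sherman–Morrison formula gives $|x_k^Tg_J|\le(1+1/t)|x_k^Tp|$. For $n\ge0$, define
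$$V_n=\{i\in J':|i-k|\le nm\},\qquad p_n=G_{J\setminus V_{n+1}}u_J,$$
$$E_n=\sum_{i\in V_n}(x_i^Tp)^2,\qquad F_n=\sum_{i\in V_n}(x_i^Tp_n)^2.$$

The difference $d=p_n-p$ solves $(X+S_{J\setminus V_{n+1}})d=S_{V_{n+1}}p$. Therefore
$$d^TXd\le\sum_{i\in V_{n+1}}(x_i^Td)(x_i^Tp).$$
The terms with $i\in V_n$ sum to at most $(F_n-E_n)/2$, because $(u-v)v\le(u^2-v^2)/2$. There are at most $2m$ other terms, and $(x_i^Td)^2\le d^TXd/t$. Their sum is at most
$$\Big(\frac{2m}t\,d^TXd\,(E_{n+1}-E_n)\Big)^{1/2}\le d^TXd+\frac m{2t}(E_{n+1}-E_n).$$
Hence $E_n\le F_n+(m/t)(E_{n+1}-E_n)$, which implies
$$E_n\le F_n+\theta E_{n+1},\qquad \theta=\frac m{m+t_0}<1.\tag{18}$$

For $i\in V_n$,
$$x_i^Tp_n=x_i^Tg_{J\setminus V_{n+1}}+x_i^TG_{J\setminus V_{n+1}}(u_J-u_{J\setminus V_{n+1}}).$$
Let $n\le\lceil\log^2N\rceil$. By (A1), $x_i$ is independent of $g_{J\setminus V_{n+1}}$, so the first term has $L^5$ norm $O(N^{-1/2})$. The second term vanishes if $r=0$. Otherwise its $L^5$ norm is $O((n+1)N^{-1/2})$, by (b) for length $r-1$. Thus $\|F_n\|_{5/2}\lesssim(n+1)^3/N$.

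Iterate (18) for $\lceil\log^2N\rceil$ steps. The remainder is smaller than every power of $1/N$, so
$$\|E_0\|_{5/2}\lesssim N^{-1}\sum_{n\ge0}\theta^n(n+1)^3\lesssim N^{-1}.$$
Since $E_0=(x_k^Tp)^2$, this proves (a), and with it (b) and (c).

For (d), reveal the $\varepsilon_i$ in order, following the martingale method of [12]. The chain with indices $i,\dots,i+m$ deleted does not depend on $\varepsilon_i$. By (c), each martingale difference of $b^Tg_J$ has $L^{5/2}$ norm $O(1/N)$. Now apply (16). ∎

### 6.4. Approximate equations for the mean resolvent

Let $J_0=\bigcup_jI_j$, which is admissible. Fix a deterministic $B$ with $0\preceq B\preceq I$. As in [12], we reach products of two resolvents by differentiating a perturbation. For $z$ near zero, set
$$G(z)=(D+zB+S_{J_0})^{-1},\qquad X(z)=(\mathbb EG(z))^{-1}.$$
Primes denote derivatives in $z$. The identities in the next proof hold for all small $z$, and all bounds are taken at $z=0$.

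We have $X\succeq D$. Lemma 3 gives $\|X^{-1}\|\lesssim1$, and convexity of the inverse gives $X\preceq D+\mathbb ES_{J_0}$. Consequently $X$ and $X'=X\,\mathbb E[GBG]\,X$ have bounded norms.

**Lemma 5.** *At $z=0$,*
$$\|X-\Phi(X)\|\lesssim N^{-1/2},\qquad \|X'-B-\mathcal L_X(X')\|\lesssim N^{-1/2}.\tag{19}$$

*Proof.* Put $P_j=(X+A_j)^{-1}$. Take expectations in $I=G(D+zB)+\sum_jGA_j$ and multiply by $X$. Since $XP_jA_j=A_j-A_jP_jA_j$,
$$X-zB-\Phi(X)=X\sum_j\mathbb E[(G-P_j)A_j].$$
There are $O(N/\ell)$ blocks. It thus suffices to show, for deterministic unit vectors $a,b$, that
$$\mathbb E\,a^T(G-P_j)A_jb\ \text{ and its derivative are }O(\ell N^{-3/2}).\tag{20}$$

Fix $j$ and write $A=A_j$, $P=P_j$. Let $\mathcal F$ be generated by the $\varepsilon_i$ with $i$ in the $j$th interval. Because the first $m$ indices of every interval were dropped, the $x_k$ with $k\in I_j$ are $\mathcal F$-measurable, and
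$$Y=(D+zB+S_{J_0\setminus I_j})^{-1}$$
is independent of $\mathcal F$. Define
$$\Delta=Y-X^{-1},\qquad U=G(X-Y^{-1}),\qquad h=PAb=b-PXb.$$
The resolvent identity gives $(G-P)Ab=Uh$.

*Step 1: a conditional bound for $U$.* Put $\hat A=A(I+YA)^{-1}=A-AGA$. We have $U=(I+YA)^{-1}\Delta X$ and $I+X^{-1}A=(I+YA)-\Delta A$. These give
$$U=PX(\Delta-\Delta\hat A\Delta)X.\tag{21}$$
The outer factors $PX$ and $X$, and their derivatives, are bounded and $\mathcal F$-measurable. Moreover,
$$0\preceq\hat A\preceq A,\qquad 0\preceq\hat A'=AGBGA\preceq\|Y\|A.$$

Write $\Delta=(Y-\mathbb EY)+\mathbb E(Y-G)$. By Lemma 4(c,d) and $\ell\lesssim\sqrt N$, both $u^T\Delta v$ and $u^T\Delta'v$ have $L^{5/2}$ norm $O(N^{-1/2})$ for deterministic vectors of norm at most one. By independence, the same bound holds conditionally on $\mathcal F$ for $\mathcal F$-measurable vectors of norm at most one. For such vectors,
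$$|u^T\Delta\hat A\Delta v|\le\Big(\sum_{k\in I_j}(x_k^T\Delta u)^2\Big)^{1/2}\Big(\sum_{k\in I_j}(x_k^T\Delta v)^2\Big)^{1/2},$$
whose conditional $L^{5/4}$ norm is $O(\ell/N)=O(N^{-1/2})$. The same estimate applies when one of the three factors in $\Delta\hat A\Delta$ is differentiated. By (21), for all $\mathcal F$-measurable $u,v$,
$$\Big(\mathbb E\big[\,|u^TUv|^{5/4}+|u^TU'v|^{5/4}\mid\mathcal F\big]\Big)^{4/5}\lesssim N^{-1/2}\|u\|\|v\|.\tag{22}$$

*Step 2: a decomposition of $h$.* Write $h=\mathbb Eh+\sum_ih_i$, where the $h_i$ are the martingale differences along the at most $\ell$ innovations that generate $\mathcal F$. For a deterministic unit vector $u$,
$$u^T\mathbb Eh=\sum_{k\in I_j}\mathbb E(x_k^TPu)(x_k^Tb).$$
The vectors $Pu$ and $PXb$, and their derivatives, are sums of chains of the second kind in Section 6.3. Lemma 4(a) therefore bounds the mean of $h$. Lemma 4(b), with $V=\{i,\dots,i+m\}$, bounds its martingale differences. We obtain
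$$\|\mathbb Eh\|+\|\mathbb Eh'\|\lesssim\ell/N,\qquad \|h_i\|_2+\|h_i'\|_2\lesssim N^{-1/2}.\tag{23}$$

*Step 3: cancellation.* Let $G^{(i)}$ be $G$ with the indices in $K_i=I_j\cap\{i,\dots,i+m\}$ deleted. Put $U^{(i)}=G^{(i)}(X-Y^{-1})$. This matrix does not depend on $\varepsilon_i$, whereas $h_i$ integrates to zero over $\varepsilon_i$. Hence $\mathbb E\,a^TU^{(i)}h_i=0$. Since $U-U^{(i)}=-G^{(i)}S_{K_i}U$,
$$\mathbb E\,a^TUh=\mathbb E\big[a^TU\,\mathbb Eh\big]-\sum_i\sum_{k\in K_i}\mathbb E\big[(x_k^TG^{(i)}a)(x_k^TUh_i)\big].\tag{24}$$

The first term is $O(\ell N^{-3/2})$ by (22) and (23). In each remaining term, apply Hölder's inequality with exponents $5$ and $5/4$ conditionally on $\mathcal F$, and then Cauchy–Schwarz. By (22), (23) and Lemma 4(a), the term is bounded in absolute value by a constant times
$$N^{-1/2}\,\|x_k^TG^{(i)}a\|_5\,\|h_i\|_2\lesssim N^{-3/2}.$$
There are at most $(m+1)\ell$ such terms.

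Differentiating (24) replaces one of $U$, $\mathbb Eh$, $h_i$ or $G^{(i)}a$ by its derivative. The first three derivatives are covered by (22) and (23). The last is the chain $-G^{(i)}BG^{(i)}a$, which is covered by Lemma 4(a). This proves (20). ∎

### 6.5. Proofs of Lemma 2 and Theorem 1

*Stability of the equations.* At any $Z\succ0$, the second derivative of $\Phi$ in a symmetric direction $\Gamma$ is
$$-2\sum_j\mathbb E[A_jP_j\Gamma P_j\Gamma P_jA_j],\qquad P_j=(Z+A_j)^{-1}.$$
Its norm is at most $2\|Z^{-1}\|^2\|\Gamma\|^2$, because $A_jP_jA_j\preceq A_j$ and $\sum_j\mathbb EA_j\preceq I$. By polarization, $Z\mapsto\mathcal L_Z$ has a bounded Lipschitz constant on a ball of constant radius around $X$.

Let $W=X\,\mathbb E[G^2]X\succeq0$, which is $X'$ for the choice $B=I$. By (19), $W-\mathcal L_X(W)\succeq I/2$. In particular, $I/2\preceq W\preceq cI$. Take $\eta$ to be a sufficiently large constant times $N^{-1/2}$. Taylor's formula and (19) give
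$$\Phi(X-\eta W)\succeq X-\eta W,\qquad \Phi(X+\eta W)\preceq X+\eta W.$$
The iterates of $\Phi$ from $X-\eta W\succ0$ thus increase to a fixed point below $X+\eta W$. By Lemma 1, this point is $C$. Hence
$$\|X-C\|\lesssim N^{-1/2},\qquad I/c\preceq C\preceq cI.$$

It follows that $\mathcal L_C(W)\preceq W-I/4\preceq(1-1/c)W$. Every symmetric $\Gamma$ lies between $\pm2\|\Gamma\|W$, so the Neumann series shows that $(\mathrm{id}-\mathcal L_C)^{-1}$ has bounded norm. Put $\Omega_B=(\mathrm{id}-\mathcal L_C)^{-1}B$. Then $\|\Omega_B\|\lesssim1$, and (19) gives $\|X'-\Omega_B\|\lesssim N^{-1/2}$.

*The means.* Recall that $\mathbb EG=X^{-1}$ and $\mathbb E[GBG]=X^{-1}X'X^{-1}$. By Lemma 4(c), restoring the $O(\delta N)$ indices outside $J_0$ changes these means by $O(\delta)$. Therefore, uniformly in $t\in[t_0,t_1]$,
$$\|\mathbb EQ-C^{-1}\|+\|\mathbb E[QBQ]-C^{-1}\Omega_BC^{-1}\|\lesssim\delta.\tag{25}$$

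*Uniform fluctuations.* Now take
$$b=\frac{H^{-1/2}\mathbf 1}{\|H^{-1/2}\mathbf 1\|},\qquad B=\lambda^{-1}H^{-1/2}\Sigma H^{-1/2},\qquad f_1=b^TQb,\qquad f_2=b^TQBQb.$$
For any continuously differentiable function $F$,
$$\sup_{t\in[t_0,t_1]}|F(t)|\le|F(t_0)|+\int_{t_0}^{t_1}|\partial_tF(t)|\,dt.\tag{26}$$
Since $\partial_tQ=-QH^{-1}Q$, Lemma 4(d) applies to $f_1$, $f_2$ and their derivatives in $t$. So (26) gives $\|\sup_t|f_i-\mathbb Ef_i|\|_2\lesssim N^{-1/2}$. Combining this with (25) and returning to the original coordinates proves Lemma 2.

*The ratio.* We have $R=\sigma_*^2f_2/f_1^2$ and $\bar R=\sigma_*^2\bar f_2/\bar f_1^{\,2}$, where
$$\bar f_1=b^TC^{-1}b\ge1/c,\qquad 0\le\bar f_2=b^TC^{-1}\Omega_BC^{-1}b\le c.$$
If $\sup_t|f_i-\bar f_i|\le\epsilon/c$ for $i=1,2$ and a large enough $c$, then $\sup_t|R-\bar R|\le\epsilon\sigma_*^2$. Markov's inequality now proves Theorem 1. ∎

### 6.6. Proof of Theorem 2

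Take $\ell=\lceil\sqrt N\rceil$. We may again assume that $N$ is large. Keep $b,B,f_1,f_2$ as above, and put
$$T_k=\lambda^{-1}H^{-1/2}\Big(\sum_{l:|l-k|\le m}y_ky_l^T\Big)H^{-1/2}.$$
By (A3), $\sum_k\mathbb ET_k=B$, and
$$\|u^TT_kv\|_2\lesssim\|u\|\|v\|/N\quad\text{for deterministic }u,v.\tag{27}$$
The matrix $T_k$ depends only on $\mathcal E_k=(\varepsilon_i)_{k-2m\le i\le k+m}$, whereas $Q_{(k)}$ does not depend on $\mathcal E_k$.

Let each of $u,v$ be one of the chains $Qb$ and $\partial_tQb$. Let $u_k,v_k$ be the same chains with the indices $|i-k|\le2m$ deleted. We claim that
$$\Big\|\sum_ku_k^TT_kv_k-u^TBv\Big\|_2\lesssim N^{-1/2}.\tag{28}$$
By Lemma 4(b) and (27), each difference $u_k^T(\mathbb ET_k)v_k-u^T(\mathbb ET_k)v$ has $L^2$ norm $O(N^{-3/2})$. It remains to bound the sum of
$$Z_k=u_k^T(T_k-\mathbb ET_k)v_k.$$
We use the double deletion argument familiar from the analysis of cross-validation [23].

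Since $\|Z_k\|_2\lesssim1/N$, the pairs with $|j-k|\le3m$ contribute $O(1/N)$ to $\mathbb E(\sum_kZ_k)^2$. For $|j-k|>3m$, let $Z_j^{(k)}$ be $Z_j$ with the window around $k$ also deleted from its two chains. It does not depend on $\mathcal E_k$. Both $Z_j$ and $Z_j^{(k)}$ integrate to zero over $\mathcal E_j$. Consequently,
$$\mathbb EZ_jZ_k=\mathbb E\big[(Z_j-Z_j^{(k)})(Z_k-Z_k^{(j)})\big].$$
The chains in $Z_j$ and $Z_j^{(k)}$ are independent of $T_j$. So (27) and Lemma 4(b) give $\|Z_j-Z_j^{(k)}\|_2\lesssim N^{-3/2}$. These pairs also contribute $O(1/N)$ in total, which proves (28).

Let $\hat f_2=\sum_kb^TQ_{(k)}T_kQ_{(k)}b$, so that $\hat R=\sigma_*^2\hat f_2/f_1^2$. By (26) and (28),
$$\Big\|\sup_{t\in[t_0,t_1]}|\hat f_2-f_2|\Big\|_2\lesssim N^{-1/2}.$$
By Lemma 2, $\inf_tf_1\ge1/c$ with probability at least $1-c/N$. Markov's inequality gives (14). On that event,
$$R(\hat t)\le\min_tR(t)+2\epsilon\sigma_*^2,$$
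and the last assertion follows from $\sigma_*^2\le\chi\sigma_{\min}^2\le\chi\min_tR(t)$. ∎

## 7. REFERENCES

[1] X. Zheng and Y. Li, "On the estimation of integrated covariance matrices of high dimensional diffusion processes," *The Annals of Statistics*, vol. 39, 2011.

[2] J. Yu, F. Rubio, and M. R. McKay, "Performance analysis of minimum variance asset allocation with high frequency data," in *Proc. IEEE ICASSP*, 2013.

[3] F. Rubio, X. Mestre, and D. P. Palomar, "Performance analysis and optimal selection of large minimum variance portfolios under estimation risk," *IEEE Journal of Selected Topics in Signal Processing*, vol. 6, 2012.

[4] Y. Ding and X. Zheng, "Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\epsilon$th moment," arXiv:2406.18347, 2024.

[5] L. Yang, R. Couillet, and M. R. McKay, "A robust statistics approach to minimum variance portfolio optimization," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

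[6] T. Bodnar, N. Parolya, and E. Thorsén, "Two is better than one: Regularized shrinkage of large minimum variance portfolio," arXiv:2202.06666, 2022.

[7] T. Stark and N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087, 2026.

[8] C. Cheng and A. Montanari, "Dimension free ridge regression," arXiv:2210.08571, 2022.

[9] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440, 2026.

[10] H. Liu, A. Aue, and D. Paul, "On the Marčenko–Pastur law for linear time series," *The Annals of Statistics*, vol. 43, 2015.

[11] K. Luo, Y. Li, and P. Sur, "ROTI-GCV: Generalized cross-validation for right-rotationally invariant data," arXiv:2406.11666, 2024.

[12] N. El Karoui and H. Kösters, "Geometric sensitivity of random matrix results: Consequences for shrinkage estimators of covariance and related statistical methods," arXiv:1105.1404, 2011.

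[13] C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney, "Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton," arXiv:2502.13583, 2025.

[14] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *Journal of Mathematical Analysis and Applications*, vol. 26, 1969.

[15] P. Burman, E. Chow, and D. Nolan, "A cross-validatory method for dependent data," *Biometrika*, vol. 81, 1994.

[16] B. Zhou, "High-frequency data and volatility in foreign-exchange rates," *Journal of Business & Economic Statistics*, vol. 14, 1996.

[17] P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani, "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," in *Proc. AISTATS*, 2021.

[18] D. L. Burkholder, "Distribution function inequalities for martingales," *The Annals of Probability*, vol. 1, 1973.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

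[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[21] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *International Mathematics Research Notices*, 2015.

[22] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Mathematica*, vol. 5, 1971.

[23] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, 2002.
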